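# THE COMPLEXITY OF A FINITE FAMILY OF EQUILIBRIUM PROBLEMS IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N\ge2$ monotone equilibrium problems in a Hadamard space, convex in the second variable and with everywhere defined resolvents. Suppose that they have a common solution within a known distance $D$ of a given point. We determine, up to a logarithmic factor, how many resolvent evaluations a randomized algorithm needs to solve all of them to accuracy $\varepsilon$, measured by distance and the dual gap. In the worst case over all Hadamard spaces the answer is $N(D/\varepsilon)^{2/3}+(D/\varepsilon)^2$. No logarithm is lost when $N$ is polynomially larger or smaller than $(D/\varepsilon)^{4/3}$. The upper bound comes from an anchored proximal point algorithm that needs no compactness, lower curvature bound or extension of geodesics. The lower bound holds already for convex feasibility. Its quadratic term is necessary even for two sets, in contrast with Hilbert spaces. We give applications to minimax problems and to fixed points of nonexpansive and nonspreading-type mappings.

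**Key Words and Phrases:** Equilibrium problems, monotone bifunctions, convex feasibility, oracle complexity, viscosity iterations, nonspreading mappings, CAT(0) space.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 53C23, 68Q25, 90C33.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $X$, and let $f:C\times C\to\mathbb R$. The equilibrium problem for $f$ asks for a point of
$$EP(f,C)=\{p\in C: f(p,y)\ge0\ \ \forall y\in C\}.$$
Given monotone bifunctions $f_1,\dots,f_N$ on sets $C_1,\dots,C_N$, we consider the problem
$$\text{Find } p\in\Gamma:=\bigcap_{i=1}^N EP(f_i,C_i).\tag{1.1}$$
When all $f_i$ vanish, this is the convex feasibility problem, and the resolvent $J^{f_i}_\lambda$ is the metric projection onto $C_i$.

Kumam and Chaipunya [14] studied the resolvent of one bifunction and the $\Delta$-convergence of the proximal point algorithm. Izuchukwu and Mewomo [13] treated finite families, also together with a fixed point problem for the generalized asymptotically nonspreading mappings of Phuengrattana [17]. One of their results reads as follows.

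**Theorem 1.1.** [13, Theorem 3.9] Let $f_1,\dots,f_N$ be monotone bifunctions on $C$ that vanish on the diagonal, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second. Let $g$ be a contraction of $C$. If $\Gamma\neq\emptyset$, $\lambda_n\to\infty$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then
$$x_{n+1}=\alpha_ng(x_n)\oplus(1-\alpha_n)J^{f_1}_{\lambda_n}\circ\cdots\circ J^{f_N}_{\lambda_n}x_n\tag{1.2}$$
converges strongly to a point of $\Gamma$.

No rate is given there, although speed is the stated reason for preferring a viscosity scheme to a Halpern scheme [13, Remark 4.1]. This raises the question of how fast *any* algorithm can solve (1.1).

Suppose that a solution $p$ lies within distance $D$ of the starting point, and put $R=D/\varepsilon$. For convex feasibility the goal is a point within $\varepsilon$ of every set. Projecting onto a set that is farther away than $\varepsilon$ lowers $d^2(\cdot,p)$ by at least $\varepsilon^2$, and finding such a set costs at most $N$ projections. So $O(NR^2)$ projections suffice. Estimates of this type underlie the analysis of cyclic and random methods in Hadamard spaces (see [1, 3]), and we know of no better bound in that generality.

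In Euclidean spaces, acceleration gives two improvements. For two sets, Nesterov's method [16], applied to the sum of the squared distances, needs only $O(R)$ projections. For large $N$, Carmon, Jambulapati, Jin and Sidford [6] and Asi et al. [2] minimize a maximum of $N$ Lipschitz convex functions with $NR^{2/3}+R^2$ first-order queries, up to logarithmic factors. These methods extrapolate along straight lines, which is unavailable in a general Hadamard space. Moreover, Hamilton and Moitra [12] and Criscitiello and Boumal [8, 9] showed that negative curvature obstructs acceleration for gradient oracles.

We show that the first improvement is lost in Hadamard spaces, while the second survives in all of them. Let $Q(N,R)$ be the number of resolvent evaluations that a randomized algorithm needs, in the worst case over Hadamard spaces and families, to find an $\varepsilon$-solution with probability at least $1/2$. The assumptions and the precise definitions are in Subsections 2.2 and 2.3.

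**Theorem 1.2.** There are absolute constants $c_1,c_2,R_0>0$ such that, for all $N\ge2$ and $R\ge R_0$,
$$c_1\big(NR^{2/3}+R^2\big)\le Q(N,R)\le c_2\big(NR^{2/3}(\ln N)^{4/3}+R^2\big).$$
If $\vartheta>0$ and either $N\le R^{4/3-\vartheta}$ or $N\ge R^{4/3+\vartheta}$, the logarithm can be omitted, with $c_2$ depending on $\vartheta$. The lower bound holds already for convex feasibility problems.

By comparison, (1.2) needs at least order $NR^2$ evaluations in the worst case. We also construct a smooth three-dimensional Hadamard manifold of bounded curvature on which two sets require order $R^2/\ln R$ projections, when $D$ is a suitable multiple of $R^2$.

Our algorithm obtains the exponent $2/3$ by averaging instead of extrapolation. It produces about $n$ points, and anchoring makes most consecutive points lie within $O(D/\sqrt n)$ of each other. Reweighting ensures that each problem is badly violated at only a few of the points. Replacing those few by their neighbours moves the mean by only about $D/n^{3/2}$.

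Several ingredients are borrowed. Anchoring is due to Halpern [11], and iterative reweighting of constraints goes back to Clarkson [7]. Inner loops of geometric length are used by Lei and Jordan [15]. The lower bound of order $NR^{2/3}$ adapts the hidden chain of [6] to projections; see also [19] for lower bounds with proximal oracles. Perturbing a strongly convex function to hide its minimizer in hyperbolic space is an idea of [8].

## 2. Preliminaries

### 2.1. Geometry of Hadamard spaces

We write $tx\oplus(1-t)y$ for the point of the geodesic $[x,y]$ at distance $(1-t)d(x,y)$ from $x$. A Hadamard space is a complete geodesic space in which
$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)\tag{2.1}$$
for all $x,y,z$ and $t\in[0,1]$. The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$. We refer to [4] for standard facts.

The *barycenter* of $y_1,\dots,y_n$ is the unique minimizer of $\sum_t d^2(\cdot,y_t)$.

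**Lemma 2.1.** [18] Let $z$ and $z'$ be the barycenters of $y_1,\dots,y_n$ and $y'_1,\dots,y'_n$ in a Hadamard space $X$.

(i) If all $y_t$ lie in a closed convex set $C$, then $z\in C$, and $\psi(z)\le\frac1n\sum_t\psi(y_t)$ for every convex lower semicontinuous $\psi:C\to\mathbb R$.

(ii) $d(z,z')\le\frac1n\sum_t d(y_t,y'_t)$.

(iii) $d^2(z,y)\le\frac1n\sum_t\big(d^2(y_t,y)-d^2(y_t,z)\big)$ for all $y\in X$.

### 2.2. Resolvent operators

Fix $\lambda>0$. We call a bifunction $f$ on a nonempty closed convex set $C$ *admissible* if:

(A1) $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(A2) $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$;

(A3) for every $x\in X$ there is a point $w=J^f_\lambda x\in C$ such that
$$2\lambda f(w,y)+d^2(x,y)-d^2(x,w)-d^2(w,y)\ge0\qquad\forall y\in C.$$

This is the resolvent of [13, 14], with the quasilinearization written out. See [14, Theorem 5.2] for conditions that give (A3).

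**Lemma 2.2.** Let $f$ be admissible, $x\in X$ and $w=J_\lambda^fx$. Then

(i) $d^2(w,p)\le d^2(x,p)-d^2(x,w)$ for all $p\in EP(f,C)$;

(ii) $\lambda f(y,w)\le d(x,w)\,d(w,y)$ for all $y\in C$.

*Proof.* By (A1) and (A3),
$$2\lambda f(y,w)\le d^2(x,y)-d^2(x,w)-d^2(w,y).$$
Taking $y=p$ gives (i). The triangle inequality gives (ii). $\square$

### 2.3. Approximate solutions and complexity

We are given $u\in X$ and $D>0$, and we know that some $p\in\Gamma$ satisfies $d(u,p)\le D$.

**Definition 2.3.** A point $x\in X$ is an *$\varepsilon$-solution* of (1.1) if for each $i$ there is $z_i\in C_i$ with
$$d(x,z_i)\le\varepsilon\qquad\text{and}\qquad\lambda f_i(y,z_i)\le\varepsilon\big(D+d(u,y)\big)\quad\forall y\in C_i.$$

The second condition bounds the usual dual, or Minty, gap. For convex feasibility the definition says exactly that $\max_i d(x,C_i)\le\varepsilon$.

A *call* submits an index $i$ and any point $x\in X$, and returns $J^{f_i}_\lambda x$. An algorithm knows $X,u,D,\lambda,N,\varepsilon$. It chooses its calls adaptively, may use randomness and unlimited computation, and may output any point of $X$.

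**Definition 2.4.** $Q(N,R)$ is the least integer $Q$ with the following property. For every Hadamard space $X$ and all $u,D,\lambda$, some algorithm makes at most $Q$ calls and, for each admissible family as above, outputs a $(D/R)$-solution with probability at least $1/2$.

For lower bounds we use the standard averaging principle. If a randomized algorithm succeeds with probability at least $1/2$ on each of finitely many instances, then for any distribution on those instances some deterministic algorithm succeeds with probability at least $1/2$.

## 3. Complexity analysis

### 3.1. An anchored proximal point algorithm with reweighting

The algorithm uses only one property of resolvents. Let $S_i:X\to X$ and $h_i:X\to[0,\infty)$, $i=1,\dots,N$, and suppose that some point $p$ satisfies
$$d(u,p)\le D,\qquad d^2(S_ix,p)\le d^2(x,p)-h_i(x)\quad\forall x\in X,\ i=1,\dots,N.\tag{3.1}$$
Here a call returns $S_ix$ and $h_i(x)$. No continuity is assumed.

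Let $N\ge2$, $0<\delta\le D$, $\eta>0$, and let $L\ge1$ be an integer. Put
$$n=\big\lceil2(L^2D/\delta)^{2/3}\big\rceil,\quad b=N^{2/L},\quad H=\frac{n\eta^2}{L},\quad K=2+\frac{48\,bD^2}{n\eta^2},\quad\alpha=\frac1K.$$

**Algorithm 3.1.** Set $x_0=u$ and $w_0(i)=1$ for all $i$. For $t=1,\dots,2n+L$ perform the following round.

(a) Let $\pi_t(i)=w_{t-1}(i)/\sum_jw_{t-1}(j)$. Independently, draw indices $i_0,i_1,\dots$ from $\pi_t$ and an integer $\tau_t\ge0$ with $\mathbb P(\tau_t=k)=\alpha(1-\alpha)^k$.

(b) Starting from $z_0=x_{t-1}$, compute
$$z_{k+1}=\alpha x_{t-1}\oplus(1-\alpha)S_{i_k}z_k\qquad(0\le k<\tau_t),\tag{3.2}$$
and set $x_t=z_{\tau_t}$.

(c) For every $i$, set $\ell_t(i)=\min\{1,h_i(x_t)/H\}$ and $w_t(i)=w_{t-1}(i)\,b^{\ell_t(i)}$.

Finally, put
$$\omega_t=\sum_{s=t+1}^{t+L}d(x_s,x_{s-1})\qquad(1\le t\le2n).$$
Let $I$ consist of $n$ indices with the smallest values of $\omega_t$, and return $(x_t)_{t\in I}$. The run is abandoned if step (b) would require more than $4K(2n+L)$ calls in total.

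**Theorem 3.2.** Let $X$ be a Hadamard space. Algorithm 3.1 makes at most
$$45\,N(L^2D/\delta)^{2/3}+576\,N^{2/L}(D/\eta)^2\tag{3.3}$$
calls. If (3.1) holds, then with probability at least $1/2$ the run is completed and has the following property. For every $i$ there are points $y^i_t$, $t\in I$, in the closed ball $B(p,D)$ such that
$$\frac1n\sum_{t\in I}d(x_t,y_t^i)\le\delta,\qquad\frac1n\sum_{t\in I}h_i(y_t^i)\le\eta^2.\tag{3.4}$$

*Proof.* We have $L\le n\le3(L^2D/\delta)^{2/3}$. The number of calls is therefore at most
$$3n(N+4K)\le15nN+576\,bD^2/\eta^2,$$
which gives (3.3).

For the rest we analyse the process without abandonment. By (3.1) and the convexity of balls, all its points lie in $B(p,D)$, where $h_i\le D^2$. All random variables are discrete. Write $\bar h_t=\sum_i\pi_t(i)h_i$.

**Step 1.** We show that, conditionally on the first $t-1$ rounds,
$$\mathbb E\Big[d^2(x_t,p)+\tfrac12d^2(x_t,x_{t-1})+\tfrac K6\,\bar h_t(x_t)\Big]\le d^2(x_{t-1},p).\tag{3.5}$$
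Put $c=x_{t-1}$ and $q=1-\alpha\in[\frac12,1)$. Continue (3.2) for all $k\ge0$, and define
$$a_k=\mathbb E\,d^2(z_k,p)-d^2(c,p),\qquad s_k=\mathbb E\,d^2(z_k,c),\qquad e_k=\mathbb E\,\bar h_t(z_k).$$
We have $d(c,z_{k+1})=q\,d(c,S_{i_k}z_k)$, and $i_k$ is independent of $z_k$. Hence (2.1) and (3.1) give
$$a_{k+1}+\frac\alpha q\,s_{k+1}\le q(a_k-e_k).\tag{3.6}$$
Let $\bar a=\sum_{k\ge0}\alpha q^ka_k$, and define $\bar s$ and $\bar e$ likewise. These are the corresponding expectations at $x_t=z_{\tau_t}$.

Multiply (3.6) by $\alpha q^{k+1}$ and sum over $k\ge0$. Since $a_0=s_0=0$, we obtain $\bar a+(\alpha/q)\bar s\le q^2(\bar a-\bar e)$. As $1-q^2=\alpha(1+q)$, it follows that
$$\bar a\le-\frac{\bar s}{q(1+q)}-\frac{q^2\,\bar e}{\alpha(1+q)}\le-\frac{\bar s}2-\frac{K\bar e}6.$$
This is (3.5).

**Step 2.** Sum (3.5) over all rounds and apply Markov's inequality. With probability at least $3/4$,
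$$\sum_td^2(x_t,x_{t-1})\le8D^2\qquad\text{and}\qquad\sum_t\bar h_t(x_t)\le\frac{24D^2}K.\tag{3.7}$$
Since $\mathbb E\tau_t=K-1$, the run is abandoned with probability at most $1/4$. So with probability at least $1/2$ it is completed and (3.7) holds. We work on this event.

**Step 3.** We show that
$$\sum_t\ell_t(i)\le L\qquad\text{for every } i.\tag{3.8}$$
Let $W_t=\sum_iw_t(i)$. Since $b^\ell\le1+(b-1)\ell$ for $0\le\ell\le1$,
$$W_t\le W_{t-1}\exp\big((b-1)\bar h_t(x_t)/H\big).$$
Also $b-1\le b\ln b=(2b/L)\ln N$. By (3.7) and the choice of $K$,
$$b^{\sum_t\ell_t(i)}\le W_{2n+L}\le N\exp\Big(\frac{48\,bD^2\ln N}{Kn\eta^2}\Big)\le N^2=b^L.$$
This proves (3.8).

**Step 4.** By the Cauchy–Schwarz inequality and (3.7), $\sum_{t=1}^{2n}\omega_t^2\le8L^2D^2$. For $t\in I$, the number $\omega_t$ is no larger than any of the $n$ values indexed outside $I$. Hence
$$\omega_t\le\sqrt8\,LD/\sqrt n\qquad(t\in I).\tag{3.9}$$

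Fix $i$, and call a round $t$ *bad* if $\ell_t(i)=1$. By (3.8) there are at most $L$ bad rounds. For $t\in I$, let $t'$ be the first of $t,t+1,\dots,t+L$ that is not bad, and put $y_t^i=x_{t'}$.

Then $d(x_t,y_t^i)\le\omega_t$, and this distance vanishes unless $t$ is bad. By (3.9),
$$\frac1n\sum_{t\in I}d(x_t,y_t^i)\le\frac{\sqrt8\,L^2D}{n^{3/2}}\le\delta.$$
If $t$ is not bad, then $h_i(y_t^i)=H\ell_t(i)$. If $t$ is bad, then $h_i(y^i_t)<H=H\ell_t(i)$. Thus (3.8) gives $\sum_{t\in I}h_i(y_t^i)\le HL=n\eta^2$. $\square$

**Corollary 3.3.** Let $f_1,\dots,f_N$ be admissible, $N\ge2$, and suppose that $d(u,p)\le D$ for some $p\in\Gamma$. Let $R=D/\varepsilon\ge1$. For every integer $L\ge1$, an $\varepsilon$-solution can be found with probability at least $1/2$ using at most
$$72\,NL^{4/3}R^{2/3}+2304\,N^{2/L}R^2$$
resolvent evaluations.

*Proof.* By Lemma 2.2 (i), condition (3.1) holds with $S_i=J^{f_i}_\lambda$ and $h_i(x)=d^2(x,S_ix)$. Apply Theorem 3.2 with $\delta=\eta=\varepsilon/2$, and output the barycenter $\bar x$ of $(x_t)_{t\in I}$.

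Let $z_i\in C_i$ be the barycenter of $(S_iy^i_t)_{t\in I}$. By (3.4), the mean of $d(y_t^i,S_iy_t^i)$ is at most $\varepsilon/2$. So $d(\bar x,z_i)\le\varepsilon$ by Lemma 2.1 (ii).

The points $S_iy_t^i$ lie in $B(p,D)\subset B(u,2D)$. Lemmas 2.1 (i) and 2.2 (ii) therefore give, for all $y\in C_i$,
$$\lambda f_i(y,z_i)\le\frac1n\sum_{t\in I}d(y^i_t,S_iy_t^i)\,d(S_iy^i_t,y)\le\frac\varepsilon2\big(2D+d(u,y)\big).\qquad\square$$

**Remark 3.4.** The algorithm can check (3.7) itself. Repeating it until a completed run passes this check gives a guaranteed $\varepsilon$-solution after at most two runs on average.

Also, the proof of Corollary 3.3 uses only parts (i) and (ii) of Lemma 2.1. By induction, these hold for the mean defined by $\bar y_1=y_1$ and $\bar y_k=\frac1ky_k\oplus(1-\frac1k)\bar y_{k-1}$. So the method requires only resolvents, distances and points on geodesic segments.

### 3.2. Lower bounds for two convex sets

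We hide the intersection of two sets behind a long sequence of binary choices.

**Lemma 3.5.** Let $k,m\ge1$ be integers. To each $\sigma\in\{-1,1\}^{\mathbb N}$ attach one of finitely many feasibility problems in $X$, determined by a fixed finite number of letters of $\sigma$. Attach also sets $X=V_0^\sigma\supset V_1^\sigma\supset\cdots$ with empty intersection. Assume that:

(i) for $j\ge1$, the set $V^\sigma_j$ depends only on $\sigma_1,\dots,\sigma_j$, and changing only $\sigma_j$ produces a disjoint set;

(ii) if $x\notin V_j^\sigma$ and $\sigma'$ agrees with $\sigma$ in the first $j+m$ letters, then every call at $x$ has the same answer for $\sigma$ and $\sigma'$;

(iii) every $\varepsilon$-solution of problem $\sigma$ lies in $V_k^\sigma$.

If an algorithm with $Q$ calls succeeds on every problem with probability at least $1/2$, then $Q+1\ge k/(2m+4)$.

*Proof.* Let the letters be independent uniform signs. We may assume that the algorithm is deterministic and makes exactly $Q$ calls. Let $\xi_1,\dots,\xi_Q$ be the submitted points and $\xi_{Q+1}$ the output. Let $j_q$ be the least $j$ with $\xi_q\notin V_j^\sigma$, and put
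$$n_0=0,\qquad n_q=\max\{n_{q-1},\,j_q+m\}.$$

By (i), (ii) and induction, any word that agrees with $\sigma$ in the first $n_q$ letters produces the same first $q$ calls and answers, and the same $n_1,\dots,n_q$. So, given $n_{q-1}$ and the first $n_{q-1}$ letters, the point $\xi_q$ is fixed and the remaining letters are independent uniform signs.

By (i), $\mathbb P(j_q>n_{q-1}+r)\le2^{-r}$ for all $r\ge0$. Hence $\mathbb En_q\le\mathbb En_{q-1}+m+2$. By (iii), success requires $n_{Q+1}>k$. Markov's inequality gives $\frac12\le(Q+1)(m+2)/k$. $\square$

**Theorem 3.6.** Let $R=D/\varepsilon\ge12$. There is a compact Hadamard space, the product of a finite tree and an interval, in which finding an $\varepsilon$-solution for two convex sets with probability at least $1/2$ requires at least $R^2/864-2$ projections in the worst case.

*Proof.* Put $\theta=6/R$ and $k=\lfloor R^2/144\rfloor$. Let $Y$ be the rooted binary tree of depth $2k$ with edges of length $D/(2k)$. Note that $D/(2k)\ge2\theta^2D$.

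A word $\sigma$ selects a path $v_0,v_1,\dots,v_{2k}=p$ from the root to a leaf. In $X=Y\times[0,2\theta D]$, with the $\ell^2$ product metric, let
$$u=(v_0,0),\qquad C_1=Y\times\{0\},\qquad C_2=\{(y,s)\in X:s\ge\theta\,d(y,p)\}.$$
These closed convex sets meet at $(p,0)$, at distance $D$ from $u$.

For $j\le2k$, let $V_j^\sigma$ consist of the points whose first coordinate lies in the closed subtree rooted at $v_j$. For $j>2k$, let it be empty. Condition (i) of Lemma 3.5 is clear.

The projection onto $C_1$ does not depend on $\sigma$. Let $(y,s)\in X$ and $\rho=d(y,p)$. The map $(y',s')\mapsto(d(y',p),s')$ into the plane is nonexpansive, and it is isometric on $[y,p]\times[0,2\theta D]$. So projecting onto $C_2$ reduces to projecting onto a half-plane.

If $s\ge\theta\rho$, the point is unchanged. Otherwise $s$ increases by $\Delta=(\theta\rho-s)/(1+\theta^2)$, and $y$ moves towards $p$ by $\theta\Delta\le2\theta^2D$, which is at most one edge length.

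Now let $(y,s)\notin V_j^\sigma$ with $j<2k$. Then $\rho=d(y,v_j)+D-jD/(2k)$, and the new first coordinate lies on $[y,v_{j+1}]$. The answer therefore depends only on $\sigma_1,\dots,\sigma_{j+1}$. This gives (ii) with $m=1$; the case $j\ge2k$ is trivial.

An $\varepsilon$-solution $(y,s)$ satisfies $s\le\varepsilon$ and $\theta d(y,p)\le s+\varepsilon+\theta\varepsilon\le3\varepsilon$. Thus $d(y,p)\le D/2$, which gives (iii). Lemma 3.5 yields $Q+1\ge k/6$, and the result follows. $\square$

This example has branching geodesics and a boundary. Up to a logarithm, neither is needed.

**Theorem 3.7.** There are a smooth three-dimensional Hadamard manifold $M$ of bounded sectional curvature, a point $u\in M$ and a constant $c>0$ with the following property. For all sufficiently large $R$, with $D=(R/200)^2$ and $\varepsilon=D/R$, finding an $\varepsilon$-solution for two convex sets with probability at least $1/2$ requires at least $cR^2/\ln R$ projections in the worst case.

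*Proof.* Let $\mathbb H$ be the upper half-plane with its hyperbolic metric $g_0$ and distance $d_0$, and let $o=\mathrm i$. Fix a smooth convex function $\varphi(s)\ge\max\{1,-s\}$, with equality for $|s+1|\ge1$. Let
$$M=\mathbb H\times\mathbb R\quad\text{with the metric}\quad\varphi(s)^2g_0+ds^2,\qquad u=(o,0).$$
This warped product is complete and simply connected. Its sectional curvatures lie between $-\varphi''/\varphi$ and $-(1+\varphi'^2)/\varphi^2$ (see [5]), so they are nonpositive and bounded.

Both coordinate maps are nonexpansive. The half-space $\{s\ge0\}$ is a Riemannian product. It is convex, because $(z,s)\mapsto(z,\max\{s,0\})$ is a nonexpansive retraction onto it.

Let $B\subset\mathbb H$ be the closed ball of radius $D$ about $o$. Put $\theta=1/(2\sqrt D)$, so that $\varepsilon=\theta D/100$.

**Step 1.** *Nested half-planes.* Define
$$r_j=8^{-j},\qquad a_0=0,\qquad a_j=a_{j-1}+\tfrac12\sigma_jr_{j-1},\qquad a_\infty=\lim_j a_j,$$
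$$U_j=\{z\in\mathbb H:|z-a_j|<r_j\}.$$
These sets are nested, and the two choices of $\sigma_j$ give disjoint sets $U_j$. Each complement $\mathbb H\setminus U_j$ is convex and contains $o$.

A point of $U_{j+1}$ has height less than $r_j/8$ and Euclidean distance at least $3r_j/8$ from $\mathbb H\setminus U_j$. A path of Euclidean length $\ell$ starting at height $y$ has hyperbolic length at least $\ln(1+\ell/y)$. Hence
$$d_0(U_{j+1},\mathbb H\setminus U_j)\ge\ln4>1.\tag{3.10}$$

For $0\le l\le\infty$, consider the Busemann function $\beta_l(z)=\ln\big(|z-a_l|^2/\operatorname{Im}z\big)$. It satisfies
$$|\nabla\beta_l|=1,\qquad\operatorname{Hess}\beta_l=g_0-d\beta_l\otimes d\beta_l,\qquad0\le\beta_l(o)\le1.$$
Put $\Psi_l=\frac12(\beta_l+D+1)^2$. On $B$ we have $1\le\beta_l+D+1\le2D+2$, so $\operatorname{Hess}\Psi_l\ge g_0$ there.

If $z\notin U_j$ and $j\le l\le l'\le\infty$, then $|z-a_l|$ and $|z-a_{l'}|$ are at least $3r_j/8$, while $|a_l-a_{l'}|\le4r_l/7$. Consequently
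$$|\Psi_l-\Psi_{l'}|\le8(D+1)\,8^{\,j-l}\quad\text{on } B\setminus U_j.\tag{3.11}$$

**Step 2.** *A convex function that hides $\sigma$.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Put $\chi_j=\chi\big(d_0(\cdot,\mathbb H\setminus U_j)\big)$.

Away from a geodesic, the distance to it has Hessian of norm at most $1$. So there is an absolute constant $\kappa\in(0,1]$ such that the gradient and Hessian of $\kappa\chi_j$ have norm at most $1$. By (3.10), these derivatives have disjoint supports for different $j$.

Choose an integer $m\ge2$ with $m=O(\ln D)$ and $8(D+1)8^{2-m}<\kappa/2$. The functions
$$G_j=\Psi_{j+m}+\kappa\sum_{l=1}^j\big(\chi_l-\tfrac12\big)\qquad(j\ge0)$$
are convex and $3D$-Lipschitz on $B$. Define
$$G=G_0\ \text{ on } B\setminus U_1,\qquad G=\max\{G_{j-1},G_j\}\ \text{ on } B\cap(U_j\setminus U_{j+1}),\quad j\ge1.$$

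On $B\setminus U_{j+1}$, inequality (3.11) shows that $G_j<G_{j-1}$ where $\chi_j=0$, and that $G_j>G_{j-1}$ where $\chi_j=1$. By (3.10), it follows that $G=G_{j-1}$ on both sides of $\partial U_j$, near each of its points in $B$. So $G$ is locally convex and locally $3D$-Lipschitz. It is therefore convex and $3D$-Lipschitz on $B$. By construction,
$$G\text{ restricted to } B\setminus U_{j+1}\text{ depends only on }\sigma_1,\dots,\sigma_{j+m}.\tag{3.12}$$

The set $U_j$ meets $B$ only if $j<D/\ln8$. With (3.11), this gives $|G-\Psi_\infty|\le D$ on $B$. Let
$$F=\frac{\theta}{3D}\max\{G-2D,\,0\},$$
a convex $\theta$-Lipschitz function on $B$. Let $p$ be the point at distance $D$ from $o$ on the ray towards $a_\infty$. Then $\Psi_\infty(p)\le2$, so $F(p)=0$ and $0\le F\le2\theta D$.

Put $j_*=\lfloor D/(2\ln8)\rfloor$. For $z\in B\setminus U_{j_*}$ we have $\beta_\infty(z)\ge\ln|z-a_\infty|\ge-D/2-1$, and so $\Psi_\infty(z)\ge D^2/8$. Thus, for $D\ge48$,
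$$F\ge\theta D/48>2\varepsilon\quad\text{on } B\setminus U_{j_*}.\tag{3.13}$$

Define the closed convex sets
$$C_1=\mathbb H\times\{0\},\qquad C_2=\{(z,s):z\in B,\ s\ge F(z)\}.$$
Both contain $(p,0)$, which is at distance $D$ from $u$.

**Step 3.** *Distant calls do not help.* We show that for every $(z_0,s_0)\in M$, the point $(z,s)=P_{C_2}(z_0,s_0)$ satisfies
$$d_0(z,P_Bz_0)\le1.\tag{3.14}$$
Let $(z(t),s(t))$, $0\le t\le1$, be the geodesic from $(z,s)$ to $(z_0,s_0)$, with initial velocity $(v,\nu)$. Write $\log$ for the inverse exponential map of $\mathbb H$. The nearest point property gives
$$\langle v,\log_zy\rangle+\nu(s'-s)\le0\qquad\forall (y,s')\in C_2.$$
Taking $y=z$ shows that $\nu\le0$, and that $s=F(z)$ if $\nu<0$. Taking $s'=s+\theta d_0(z,y)$ gives
$$\langle v,\log_zy\rangle\le\theta|\nu|\,d_0(z,y)\qquad\forall y\in B.\tag{3.15}$$

In a warped product, $z(t)$ runs along a geodesic of $\mathbb H$ with speed $|v|/\varphi(s(t))^2$; here we use $\varphi(s(0))=1$. Hence
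$$\log_zz_0=Av,\qquad A=\int_0^1\varphi(s(t))^{-2}\,dt.$$
Conservation of speed gives $\dot s^2=\nu^2+|v|^2(1-\varphi^{-2})\ge\nu^2$. If $\nu<0$, then $\dot s\le\nu$ throughout, and so
$$A|\nu|\le\int_{-\infty}^{F(z)}\varphi^{-2}\le2+2\theta D.$$
The resulting bound on $A|\nu|$ is trivial if $\nu=0$. Since $\theta(2+2\theta D)\le1$ for $D\ge4$, inequality (3.15) yields $\langle\log_zz_0,\log_zy\rangle\le d_0(z,y)$ for all $y\in B$.

Take $y=P_Bz_0$, so that $\langle\log_yz_0,\log_yz\rangle\le0$. The cosine inequality in nonpositive curvature gives
$$d_0^2(z,y)\le\langle\log_zz_0,\log_zy\rangle+\langle\log_yz_0,\log_yz\rangle\le d_0(z,y).$$
This proves (3.14).

**Step 4.** We apply Lemma 3.5 with $V_j^\sigma=U_j\times\mathbb R$ for $j\ge1$. Condition (i) was noted in Step 1.

Suppose that $z_0\notin U_j$. Then $P_Bz_0\in[o,z_0]$ also lies outside $U_j$. By (3.10) and (3.14), the projection of $(z_0,s_0)$ onto $C_2$ lies over $B\setminus U_{j+1}$.

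If two words agree in their first $j+m$ letters, their sets $C_2$ coincide over this region by (3.12). Each of the two projections then belongs to both sets, so they are equal by uniqueness of nearest points. Since $C_1$ does not depend on $\sigma$, condition (ii) holds.

An $\varepsilon$-solution is within $\varepsilon$ of a point $(z,s)\in C_2$ with $s\le2\varepsilon$. By (3.13), $z\in U_{j_*}$. So (3.10) gives condition (iii) with $k=j_*-\lceil\varepsilon\rceil$, and $k\ge D/5$ for large $D$. Lemma 3.5 now gives $Q\ge cR^2/\ln R$. $\square$

### 3.3. A lower bound for many sets

**Theorem 3.8.** Let $N\ge2$, $R=D/\varepsilon\ge4$ and
$$k=\min\big\{\lfloor N/2\rfloor,\ \lfloor(R/4)^{2/3}\rfloor\big\}.$$
In a Euclidean space of sufficiently large dimension, finding an $\varepsilon$-solution for $N$ convex sets with probability at least $1/2$ requires at least $kN/32$ projections in the worst case.

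*Proof.* Take an integer $\Lambda>4(kN+1)kR^2$, let $X=\mathbb R^{k\times\Lambda}$ and $u=0$, and let $B$ be the closed ball of radius $D$. Choose $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,\Lambda\}$, and write $y_s(x)=x_{s,j_s}$. Define
$$E_1=\{x\in B:y_1(x)\ge4k\varepsilon\},\qquad E_s=\{x\in B:y_s(x)\ge y_{s-1}(x)-2\varepsilon\}\quad(2\le s\le k).$$
Independently, choose a uniformly random list of distinct indices $\iota_1,\dots,\iota_k\in\{1,\dots,N\}$. Put $C_{\iota_s}=E_s$, and let all other sets be $B$.

The point with every $y_s$ equal to $4k\varepsilon$ and all other coordinates zero has norm $4k^{3/2}\varepsilon\le D$. It lies in every set. An $\varepsilon$-solution $x$ satisfies $y_1(x)\ge(4k-1)\varepsilon$ and $y_s(x)\ge y_{s-1}(x)-4\varepsilon$. It is also within $\varepsilon$ of $B$. Hence
$$y_k(P_Bx)\ge2\varepsilon.\tag{3.16}$$

Fix a deterministic algorithm with $Q<kN/32$ calls. Run it against a modified oracle that has a state $t$, initially $0$. On a call $(\iota_s,x)$ with $s\le t+1$, this oracle returns $P_{E_s}x$, and it passes to state $t+1$ if $s=t+1$. On every other call $(i,x)$ it returns $P_Bx$.

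Until state $s$ is reached, the run does not depend on $j_s$. A point of $B$ has at most $R^2$ coordinates larger than $\varepsilon$ in absolute value. So, outside an event of probability at most $(Q+1)kR^2/\Lambda<1/4$, every point $x$ submitted or output in a state $t$ satisfies
$$|y_s(P_Bx)|\le\varepsilon\qquad\text{for all } s>t.$$
In that case $P_Bx\in E_s$ for all $s\ge t+2$, so the modified oracle gives the true answers. Moreover, by (3.16), the output can then be correct only if state $k$ is reached.

Call a state $t<k$ *short* if it is reached and then left within at most $N/16$ calls. Condition on $(\iota_s,j_s)_{s\le t}$. This determines the run up to its arrival in state $t$, and also the sequence of indices that it tries until it hits $\iota_{t+1}$. The index $\iota_{t+1}$ is uniform among $N-t\ge N/2$ possibilities. So state $t$ is short with probability at most $1/8$.

Reaching state $k$ with fewer than $kN/32$ calls requires more than $k/2$ short states. By Markov's inequality this has probability at most $1/4$. The algorithm therefore succeeds with probability less than $1/2$. $\square$

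*Proof of Theorem 1.2.* Theorem 3.6, with the remaining sets equal to $X$, gives a lower bound of order $R^2$. If $N<R^{2/3}$, then $NR^{2/3}\le R^2$, and the lower bound follows. If $N\ge R^{2/3}$, Theorem 3.8 also gives a lower bound of order $NR^{2/3}$.

For the upper bound, take $L=\lceil2\ln N\rceil$ in Corollary 3.3, so that $N^{2/L}\le e$. If $N\le R^{4/3-\vartheta}$, the first term is $O_\vartheta(R^2)$. If $N\ge R^{4/3+\vartheta}$, take instead $L=\lceil2+8/(3\vartheta)\rceil$. Then $N^{1-2/L}\ge R^{4/3}$, so $N^{2/L}R^2\le NR^{2/3}$. $\square$

## 4. Application to optimization problems

In this section $X$ is a Hadamard space, $N\ge2$, $R=D/\varepsilon\ge1$, and $L\ge1$ is an integer. Implied constants are absolute.

### 4.1. Minimization of a maximum

For a continuous convex function $\psi$ and $\mu\ge0$, let $\operatorname{prox}_{\mu\psi}x$ be the minimizer of $\mu\psi+\frac12d^2(\cdot,x)$.

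**Corollary 4.1.** Let $\psi_1,\dots,\psi_N:X\to\mathbb R$ be convex and $1$-Lipschitz. Suppose that $\psi=\max_i\psi_i$ has a minimizer $p$ with $d(u,p)\le D$. Without knowing $\psi(p)$, one can find, with probability at least $1/2$, a point $x$ with $\psi(x)\le\psi(p)+\varepsilon$, using
$$O\big(NL^{4/3}R^{2/3}+N^{2/L}R^2\big)$$
evaluations of the individual functions and of their proximal mappings, with freely chosen parameters.

*Proof.* For a trial value $v$, put
$$\mu_i(x)=\max\{\psi_i(x)-v,0\},\qquad S_ix=\operatorname{prox}_{\mu_i(x)\psi_i}x,\qquad h_i=\mu_i^2.$$
Suppose that $v\ge\psi(p)$. Write $\mu=\mu_i(x)$ and $r=d(x,S_ix)$. The proximal inequality (see [4]) and the Lipschitz property give
$$d^2(x,p)-d^2(S_ix,p)\ge r^2+2\mu\big(\psi_i(S_ix)-\psi_i(p)\big)\ge r^2+2\mu(\mu-r)\ge\mu^2.$$
So (3.1) holds. By (3.4) and Lemma 2.1 (i), with probability at least $1/2$ the barycenter $\bar x$ of the output satisfies $\psi(\bar x)\le v+\delta+\eta$.

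We now search for $v$. Maintain numbers $a,\Delta$ and a point $x$ with $\psi(x)\le a+\Delta$, starting from $x=u$, $\Delta=D$ and $a=\psi(u)-D$.

In one stage, run the algorithm several times with $v=a+\Delta/3$ and $\delta=\eta=\Delta/6$. If some run gives $\psi(\bar x)\le a+2\Delta/3$, replace $x$ by $\bar x$. Otherwise replace $a$ by $v$. In both cases replace $\Delta$ by $2\Delta/3$. Stop when $\Delta\le\varepsilon$.

Use $j+1$ runs in the $j$-th stage counted from the end. The inequality $a\le\psi(p)$ can be lost only in a stage where $v>\psi(p)$ and every run fails. This has total probability at most $\sum_{j\ge1}2^{-j-1}=1/2$. In the $j$-th stage from the end, $\Delta>(3/2)^{j-1}\varepsilon$. Summing (3.3) over all runs gives the stated cost. $\square$

For $\psi_i=d(\cdot,a_i)$ this is the minimal enclosing ball problem, studied in Hadamard spaces in [10]. Each proximal step is then a move along a geodesic towards $a_i$.

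### 4.2. Fixed point problem

Fix $\gamma\in[0,1)$. Consider mappings $T:X\to X$ such that
$$d^2(Tx,Ty)\le a(x)\,d^2(Tx,y)+a'(x)\,d^2(Ty,x)\qquad\forall x,y\in X,\tag{4.1}$$
where $a,a':X\to[0,\gamma]$ and $a+a'\le1$. This is the condition of [13, 17], imposed only on the first iterate of $T$. Such mappings may be discontinuous.

**Corollary 4.2.** Let each of $T_1,\dots,T_N:X\to X$ be nonexpansive or satisfy (4.1). Suppose that they have a common fixed point $p$ with $d(u,p)\le D$. Using
$$O\big(NL^{4/3}R^{2/3}+(1-\gamma)^{-2}N^{2/L}R^4\big)$$
evaluations, one can find with probability at least $1/2$ a point $\bar x$ such that, for every $i$, some $z_i$ satisfies
$$d(\bar x,z_i)\le\varepsilon\qquad\text{and}\qquad d(z_i,T_iz_i)\le\varepsilon.$$
In particular, $d(\bar x,T_i\bar x)\le3\varepsilon$ whenever $T_i$ is nonexpansive.

*Proof.* Taking $x=p$ in (4.1) shows that $d(T_iy,p)\le d(y,p)$. The same holds for nonexpansive $T_i$. By (2.1), condition (3.1) holds with
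$$S_ix=\tfrac12x\oplus\tfrac12T_ix,\qquad h_i(x)=\tfrac14d^2(x,T_ix).$$
Apply Theorem 3.2 with $\delta=\varepsilon$ and $\eta=(1-\gamma)\varepsilon^2/(16D)$, and let $\bar x$ be the barycenter of the output.

Fix $i$, and write $T=T_i$, $y_t=y_t^i$ and $r_t=d(y_t,Ty_t)$. Let $z$ be the barycenter of the $y_t$. Then $d(\bar x,z)\le\varepsilon$, and the mean of the $r_t$ is at most $2\eta$.

The points $z,Tz,y_t,Ty_t$ lie in $B(p,D)$. So replacing $Ty_t$ by $y_t$ changes its squared distance to $z$ or to $Tz$ by at most $4Dr_t$. Apply (4.1), or nonexpansiveness, to the pair $(z,y_t)$ and make this replacement. Using $a'(z)\le1-a(z)$ and $1-a(z)\ge1-\gamma$ in the first case, we obtain
$$d^2(Tz,y_t)\le d^2(z,y_t)+\frac{8Dr_t}{1-\gamma}.$$
Lemma 2.1 (iii) now gives $d^2(z,Tz)\le16D\eta/(1-\gamma)=\varepsilon^2$. $\square$

Resolvents of monotone bifunctions on $C$ are nonexpansive on $C$ [14, Proposition 5.4]. Taking $X=C$, Corollary 4.2 therefore covers the combined equilibrium and fixed point problem of [13], with no Lipschitz or asymptotic regularity assumption on the nonspreading-type mapping.

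### 4.3. Convex feasibility problem

Theorem 1.2 applies verbatim to the number of projections needed to come within $\varepsilon$ of each of $N$ intersecting closed convex sets.

For two sets, the steps of alternating projections are nonincreasing after the first, and their squares sum to at most $D^2$. So $O(R^2)$ projections suffice. By Theorem 3.6, this classical method has the optimal worst-case order among all algorithms for Hadamard spaces. In Hilbert spaces, $O(R)$ projections suffice.

**Remark 4.3.** Apply (1.2) to the sets of Theorem 3.6, together with $N-2$ copies of $X$. Each iteration can be simulated by two calls. So, for any contraction $g$ and any parameters chosen without knowledge of the sets, the scheme needs at least order $R^2$ iterations, and hence order $NR^2$ evaluations, in the worst case. Viscosity thus cannot improve on the worst-case order of alternating projections. Algorithm 3.1 saves a factor of order $\min\{N,\,R^{4/3}/(\ln N)^{4/3}\}$ or more over (1.2).

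**Remark 4.4.** Three questions are not settled here:

(i) whether the logarithm in Theorem 1.2 is needed when $N$ is close to $R^{4/3}$;

(ii) the optimal dependence on $N$ for deterministic algorithms;

(iii) whether the term $R^4$ in Corollary 4.2, which concerns fixed point residuals rather than the dual gap, can be lowered.
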